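\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hlip}{$(\mathsf{H}_{\mathrm{lip}})$}
\newcommand{\Hmaj}{$(\mathsf{H}_{\mathrm{maj}})$}

\title{A H\"older barrier for Filippov's theorem\\ with one-sided Lipschitz perturbation}
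\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Filippov theorem of Jourani, Narv\'aez and Vilches shows that the solution set of a Volterra sweeping process with one-sided Lipschitz perturbation is a Lipschitz function of the initial point. We prove that an individual solution cannot always be chosen with any prescribed H\"older exponent above $1/2$, even in finite dimensions and without constraint or memory. For every odd $m\geq3$ we construct, in dimension $4m^2-4m+4$, a bounded continuous perturbation with compact convex values and one-sided Lipschitz constant zero whose solution map has no $\alpha$-H\"older selection, in the uniform norm, for $\alpha>m/(2m-2)$. The initial points range over an $m$-sphere, on which selections of every exponent below $1/2$ do exist. The perturbation is Lipschitz up to the cube of a logarithm, whereas a Lipschitz one always yields a Lipschitz selection. The proof uses rotations that can be matched for two trajectories but not for a whole family, a closed differential form that measures the resulting twist, and an iteration that multiplies a topological degree. We also show that, for $n$ initial points in $\R^8$, the best simultaneous Filippov constant can be at least of order $\sqrt n$. Whether the exponent $1/2$ can always be attained in finite dimensions remains open.
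\end{abstract}

\section{Introduction}

Let $\HH$ be a separable Hilbert space and $I=[0,1]$. The starting point of this paper is the Volterra sweeping process
\begin{equation}\label{sweep}
\dot x(t)\in -N(C(t);x(t))+f_1(t,x(t))+\int_0^t f_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I,
\end{equation}
with uniformly prox-regular sets $C(t)$ and a convex-valued, one-sided Lipschitz (OSL) perturbation $F$. Under regularity, growth and compactness assumptions, Jourani, Narv\'aez and Vilches \cite[Theorem~6.1]{JNV} proved that, given a solution $y$ and a point $a\in C(0)$, some solution $x$ with $x(0)=a$ satisfies
\begin{equation}\label{filippov}
\|x(t)-y(t)\|\leq\|a-y(0)\|\exp\Big(\int_0^t\eta(s)\,ds\Big),\qquad t\in I,
\end{equation}
where $\eta$ is explicit. Thus the \emph{set} of solutions is a Lipschitz function of the initial point on bounded sets. The solution $x$, however, depends on the trajectory with which it is compared. This leads to the following question: \emph{if one solution must be assigned to each initial point once and for all, how much of the estimate \eqref{filippov} can be kept?}

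In the Lipschitz theory, which goes back to Filippov \cite{Filippov}, little is lost. Continuous selections of the solution map were constructed by Cellina \cite{Cellina} and by Colombo, Fryszkowski, Rze\.zuchowski and Staicu \cite{CFRS}. If the space is finite-dimensional and the values are compact and convex, the Steiner point of $F(t,x)$ is a Lipschitz vector field \cite[Section~9.4]{AF}, and its flow is a Lipschitz selection. Finite dimension matters here, since in infinite dimensions there is no uniformly continuous way of choosing a point in a convex set \cite{PY}. The OSL condition is due to Donchev \cite{Donchev}, and the corresponding Filippov theorem for unconstrained inclusions to Donchev and Farkhi \cite{DF}. When $F$ is generated by a control system with OSL vector fields, as in \cite[Example~3.1]{JNV}, trajectories that use the same control depend on their initial points in a Lipschitz way. The closest work on selections that we know is that of Baier and Farkhi \cite{BF}, who obtain OSL selections of $F$ under variants of the OSL condition formulated through set differences. None of these works limits the H\"older exponent of a selection of the solution map in finite dimensions.

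Our main result, Theorem~\ref{main}, gives such a limit. It concerns the case $C(t)=\HH$, $f_1=f_2=0$ of \eqref{sweep}. For every odd $m\geq3$, we construct a perturbation $F$ in dimension $4m^2-4m+4$ which satisfies all the assumptions of \cite{JNV} and for which \eqref{filippov} holds with $\eta\equiv0$. Nevertheless, if $x_a$ is a solution issued from $a$, for each $a$ in a certain $m$-sphere, then an estimate
\[
\sup_{t\in I}\|x_a(t)-x_{a'}(t)\|\leq H\|a-a'\|^\alpha\qquad\text{forces}\qquad \alpha\leq\frac12+\frac1{2m-2}.
\]
Hence no exponent larger than $1/2$ is valid in all finite dimensions, even if the constant $H$ is allowed to depend on all the data. We do not prove a matching selection theorem for general OSL maps.

Specifically, we establish three results.

\smallskip
\noindent(C1) \emph{The H\"older barrier} (Theorem~\ref{main}). The map $F(t,\cdot)$ has modulus of continuity $O(r\log^3(1/r))$, so a logarithmic departure from the Lipschitz condition can cost almost half of the exponent. On the same sphere, the examples have selections of every exponent below $1/2$. They can be made autonomous by adding one dimension and allowing a positive OSL constant (Corollary~\ref{auto}).

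\noindent(C2) \emph{Amplification of the degree} (Proposition~\ref{round}). For odd $m\geq3$ and large $N$, an inclusion with OSL constant zero can shrink an $m$-sphere by a factor of order $\sqrt N$ while multiplying the degree of every continuous family of solutions by at least a constant times $N^{m-1}$.

\noindent(C3) \emph{A lower bound for finitely many trajectories} (Proposition~\ref{finite}). Chaining \eqref{filippov} gives a simultaneous estimate for $n$ initial points with a loss $n-1$. In $\R^8$, a loss of order $\sqrt n$ is unavoidable.

\smallskip
Let us describe the difficulties. First, by \eqref{filippov}, two given trajectories can never be forced apart, so the obstruction must involve a whole family. We use small rotating circles whose angular velocities have a prescribed sum, and we let this sum vary only where a majority of the circles are damped. Any two trajectories can then be matched, but a family must wind. Constraints that are locally consistent and globally inconsistent are familiar from the marginal problem \cite{Vorobev} and from contextuality \cite{AB}. Second, the inclusion does not determine which circle winds, which makes the construction hard to repeat. We combine all possibilities into one cohomology class and use a theorem of Serre \cite{Serre} to convert it into the degree of a map to a smaller sphere. The step can then be iterated in a fixed dimension. The conclusion follows from the classical bound of the degree by the Lipschitz constant (see \cite{Gromov}).

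Sections~\ref{prel} and~\ref{lemmas} fix the notation and prove three elementary lemmas. Section~\ref{assumptions} gives the assumptions on the rotating system and two examples. Section~\ref{amplification} constructs the amplification step, and Section~\ref{sec-main} proves the main theorem. Section~\ref{applications} treats autonomous inclusions and finite families, and Section~\ref{conclusions} lists the remaining questions.

\section{Mathematical Preliminaries}\label{prel}

From now on all spaces are finite-dimensional and Euclidean, and $\mathbb C$ is identified with $\R^2$. We write $\B$ for the closed unit ball, $P_r$ for the projection onto $r\B$, and $\Sp$ for the unit sphere of $\R^{m+1}$. All set-valued maps have nonempty compact convex values, and their continuity refers to the Hausdorff distance $\Haus$. We put $\sigma(A,p):=\max_{v\in A}\langle v,p\rangle$ and $\|A\|:=\max_{v\in A}\|v\|$.

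\begin{definition}
A map $G\colon\HH\tto\HH$ is \emph{$L$-OSL} if, for all $x,y\in\HH$ and $v\in G(x)$, some $v'\in G(y)$ satisfies $\langle x-y,v-v'\rangle\leq L\|x-y\|^2$. Equivalently,
\begin{equation}\label{osl}
\sigma(G(x+p),p)-\sigma(G(x),p)\leq L\|p\|^2\qquad\text{for all }x,p\in\HH.
\end{equation}
\end{definition}

\begin{definition}
A \emph{selection of the solution map} of $\dot x\in F(t,x)$ on a set $\mathcal K\subset\HH$ is a family $(x_a)_{a\in\mathcal K}$ of absolutely continuous solutions with $x_a(0)=a$. It is \emph{$\alpha$-H\"older} if there is $H$ such that $\|x_a-x_{a'}\|_\infty\leq H\|a-a'\|^\alpha$ for all $a,a'\in\mathcal K$.
\end{definition}

Suppose that $F$ is continuous and of linear growth, and that each $F(t,\cdot)$ is $L$-OSL with $L\geq0$. Then the assumptions of \cite[Theorem~6.1]{JNV} hold for $C(t)=\HH$ and $f_1=f_2=0$, and \eqref{filippov} holds with $\eta\equiv L$.

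Besides the basic properties of the degree and of de Rham cohomology, we use one result from topology.

\begin{theorem}[Serre {\cite[Chapter~V]{Serre}}]\label{serre}
Let $M$ be a finite polyhedron, let $m$ be odd, and let $\iota$ generate $H^m(\Sp;\mathbb Z)$. Every class in $H^m(M;\mathbb Z)$ has a multiple by a nonzero integer of the form $f^*\iota$, with $f\colon M\to\Sp$ continuous.
\end{theorem}

In particular, if $M$ is a compact smooth manifold with boundary and $m$ is odd, then $H^m(M;\R)$ is spanned by finitely many classes $f^*\iota$ with $f$ smooth.

\section{Preliminary Lemmas}\label{lemmas}

The first lemma is standard. It turns a large degree into a lower bound on the oscillation.

\begin{lemma}\label{degree}
Let $0<r\leq1$ and let $u\colon\Sp\to\Sp$ be continuous, with $\|u(a)-u(a')\|\leq1/2$ whenever $\|a-a'\|\leq r$. Then $|\deg u|\leq C_mr^{-m}$, where $C_m$ depends only on $m$.
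\end{lemma}

\begin{proof}
Averaging $u$ against a smooth kernel of radius $r$ gives a smooth map $u_r\colon\Sp\to\R^{m+1}$ with $\|u_r-u\|_\infty\leq1/2$ and Lipschitz constant $O(1/r)$. The map $u_r/\|u_r\|$ is homotopic to $u$. Its degree is the mean of its Jacobian, which is $O(r^{-m})$.
\end{proof}

The next lemma truncates a map without changing its OSL constant.

\begin{lemma}\label{cutoff}
Let $G\colon\HH\tto\HH$ be locally Lipschitz and $0$-OSL, with $\|G\|\leq M$ on $4\B$. Put $\chi(x):=\min\{1,(4-\|x\|)^+\}$. Then
\[
G^\sharp(x):=\chi(x)G(x)-3M(P_4x-P_2x)
\]
is $0$-OSL and coincides with $G$ on $2\B$.
\end{lemma}

\begin{proof}
We have $P_4x-P_2x=\vartheta(\|x\|)x/\|x\|$, where $\vartheta(r)=\min\{(r-2)^+,2\}$. Off two spheres, the derivative of this field is symmetric, with eigenvalues $\vartheta'(r)$ and $\vartheta(r)/r$. These are nonnegative, and they are at least $1/3$ when $3<r<4$.

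Let $p\neq0$ and $x_t=x+tp$. By \eqref{osl}, the locally Lipschitz function $\varphi(t):=\sigma(G(x_t),p)$ is nonincreasing. Moreover,
\[
\sigma(G^\sharp(x_t),p)=\chi(x_t)\varphi(t)-3M\langle P_4x_t-P_2x_t,p\rangle .
\]
For a.e.\ $t$ with $3<\|x_t\|<4$, the derivative of this expression is at most $M\|p\|^2-M\|p\|^2=0$. For a.e.\ other $t$, the function $\chi(x_t)$ is locally constant and the derivative is again nonpositive. This proves \eqref{osl} with $L=0$. The last assertion is clear.
\end{proof}

Fix an integer $k\geq1$ and put $E:=2k+1$. The angular velocities will be taken from the polytopes
\[
U(s):=\Big\{\omega\in[0,1]^E\colon\sum_{e=1}^E\omega_e=k+s\Big\},\qquad s\in[0,1].
\]
They are pairwise disjoint, but no $k$ coordinates can tell them apart.

\begin{lemma}\label{polytope}
Let $s,s'\in[0,1]$, $\omega\in U(s)$ and $J\subset\{1,\dots,E\}$ with $|J|\leq k$. There is $\omega'\in U(s')$ such that $\omega'_e=\omega_e$ for $e\in J$ and $\sum_e|\omega_e'-\omega_e|=|s-s'|$.
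\end{lemma}

\begin{proof}
Raising all the coordinates outside $J$ to $1$ makes the sum at least $k+1$. Lowering them to $0$ makes it at most $k$. Move them continuously in the appropriate direction until the sum equals $k+s'$.
\end{proof}

\section{Technical Assumptions}\label{assumptions}

The rotating system is specified by functions $s_j$ and $g_{j,e}$ on a Euclidean space $X$, where $1\leq j\leq k$ and $1\leq e\leq E$. The function $s_j$ prescribes the total angular velocity of the $j$th group of circles, and $g_{j,e}$ damps the $e$th circle of that group.

\begin{enumerate}[leftmargin=4.2em]
\item[\Hlip] The functions $s_j,g_{j,e}\colon X\to[0,1]$ are Lipschitz.
\item[\Hmaj] There is $\gamma>0$ such that, for all $j$ and all $b\in X$, either $s_j$ is constant near $b$, or $g_{j,e}(b)\leq\gamma$ for at most $k$ indices $e$.
\end{enumerate}

We need two examples. The first is the simplest one, and is used in Section~\ref{applications}.

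\begin{example}\label{theta}
Let $k=1$ and $X=\R^2$, and drop the index $j$. For $e=1,2,3$, let $A_e$ be the broken line from $(-2,0)$ through $(0,e-2)$ to $(2,0)$. Put
\[
s(b):=\min\{1,(b_1+\tfrac12)^+\},\qquad g_e(b):=\min\{1,\dist(b,A_e)\}.
\]
Both assumptions hold, because $s$ is locally constant outside the strip $|b_1|\leq1/2$ and the three lines are disjoint in the strip $|b_1|\leq1$.
\end{example}

The second example places a product of $k$ such graphs, with $E$ branches each, in a sphere of dimension only $k+1$. The sheets cross, but not often enough to violate \Hmaj.

\begin{example}\label{sheets}
Let $m=k+1$ and $X=\R^{m+1}$. Use stereographic coordinates $(u,v)\in\R^k\times\R$ on $\Sp$ minus a point. Fix smooth functions $\psi,\phi\colon\R\to[0,1]$ such that
\[
\psi=1\text{ on }[-1,1],\quad\psi=0\text{ outside }(-2,2),\qquad \phi=0\text{ on }(-\infty,-1],\quad\phi=1\text{ on }[1,\infty).
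\]
Choose real numbers $c_{j,e}$ that are algebraically independent over $\mathbb Q$. For $\ee=(e_1,\dots,e_k)\in\{1,\dots,E\}^k$ and $\varrho\geq0$, set
\[
h_\ee(u):=\sum_{j=1}^k c_{j,e_j}\psi(u_j),\qquad Y_\ee:=\{(u,v)\colon u\in[-5,5]^k,\ |v-h_\ee(u)|\leq\varrho\},
\]
\[
Y:=\bigcup_\ee Y_\ee,\qquad A_{j,e}:=\bigcup_{\ee\colon e_j=e}Y_\ee,\qquad B_j:=Y\cap\{|u_j|\geq2\}.
\]
All these sets are compact. We claim that, for some $\varrho>0$ and every $j$,
\begin{equation}\label{multiplicity}
\text{a point with }|u_j|\leq1\text{ belongs to at most }k\text{ of the sets }A_{j,1},\dots,A_{j,E}.
\end{equation}
By compactness, it suffices to check this for $\varrho=0$. Suppose that such a point lies in $Y_{\ee^0},\dots,Y_{\ee^k}$, where $e^0_j,\dots,e^k_j$ are distinct. Since $\psi(u_j)=1$, the vector $(c_{j,e_j^l})_{l=0}^k$ is a real linear combination of $(1,\dots,1)$ and the vectors $(c_{i,e_i^l})_{l=0}^k$, $i\neq j$. These $k$ vectors have entries in the field $\mathbb K:=\mathbb Q(c_{i,e}\colon i\neq j)$, so they are orthogonal to a nonzero vector of $\mathbb K^{k+1}$. We obtain a nontrivial $\mathbb K$-linear relation between the numbers $c_{j,e}$, which contradicts algebraic independence. We fix $\varrho>0$ satisfying \eqref{multiplicity}.

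Choose smooth functions $s_j\colon\Sp\to[0,1]$ equal to $\phi(u_j)$ in a neighborhood of $Y$. Since $h_\ee(u)$ does not depend on $e_j$ when $|u_j|\geq2$,
\begin{equation}\label{ends}
B_j\subset A_{j,1}\cap\dots\cap A_{j,E}\qquad\text{and}\qquad s_j(B_j)\subset\{0,1\}.
\end{equation}
Extend $s_j$ to $X$ by $s_j(b):=\lambda(\|b\|)s_j(b/\|b\|)$, where $\lambda\colon(0,\infty)\to[0,1]$ is smooth, compactly supported and equal to $1$ on $[1/3,2]$. Finally, put
\[
g_{j,e}(b):=\min\big\{1,\dist\big(b,[\tfrac12,\tfrac32]\cdot A_{j,e}\big)\big\}.
\]
Then \Hlip{} holds. The set of points near which $s_j$ is not constant is compact. By \eqref{multiplicity}, the $(k+1)$th smallest of the functions $g_{j,1},\dots,g_{j,E}$ is positive on this set. Being continuous, it has a positive minimum there, which gives \Hmaj.
\end{example}

\section{Amplification of the Degree}\label{amplification}

In this section and the next, $C$ and $c$ denote positive constants that depend only on the fixed data of Section~\ref{assumptions}, and never on the integer $N\geq1$. Put $\ZZ:=\mathbb C^{k\times E}$, $\delta_N:=N^{-1/2}$, and let $\mathbf 1\in\ZZ$ have all entries equal to $1$. For $b\in X$ and $\zeta\in\ZZ$, let $V(b,\zeta)\subset\ZZ$ be the set of arrays with entries
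\[
\big(2\pi i\,\omega_{j,e}-g_{j,e}(b)^2\big)P_3\zeta_{j,e}-27\,(\zeta_{j,e}-P_2\zeta_{j,e}),
\]
where $\omega_j=(\omega_{j,e})_e\in U(s_j(b))$ for every $j$. Define
\[
T_N(b,z):=\{0\}\times N\delta_N\,V(b,z/\delta_N),\qquad (b,z)\in X\times\ZZ.
\]
The values of $T_N$ are polytopes. The following result shows that circles of radius $N^{-1/2}$ can make $N$ turns with an OSL constant independent of $N$. This relation is the origin of the exponent $1/2$.

\begin{proposition}\label{twist}
Assume \Hlip{} and \Hmaj.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The map $T_N$ is $CN$-Lipschitz, $\|T_N(0,0)\|=0$, and $T_N$ is $L_1$-OSL with $L_1\geq0$ independent of $N$.
\item Let $(b,z)$ solve $(\dot b,\dot z)\in T_N(b,z)$, put $\zeta:=z/\delta_N$, and suppose that $0<|\zeta_{j,e}(0)|\leq2$ for all $j,e$. Then $b$ is constant and
\begin{equation}\label{winding}
\zeta_{j,e}(t)=\zeta_{j,e}(0)\exp\big(-Ng_{j,e}(b)^2t+2\pi iW_{j,e}(t)\big),\qquad\sum_eW_{j,e}(t)=N(k+s_j(b))\,t.
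\end{equation}
Here the real functions $W_{j,e}$ are continuous, vanish at $0$, and depend continuously on the solution in the uniform norm.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Lemma~\ref{polytope} and \Hlip{} show that $V$ is Lipschitz, and $V(b,0)=\{0\}$. This gives the first two assertions. We shall prove that
\begin{equation}\label{anisotropic}
\sigma(V(b+p,\zeta+q),q)-\sigma(V(b,\zeta),q)\leq L_1\|p\|^2\qquad\text{for all }b,p\in X,\ \zeta,q\in\ZZ.
\end{equation}
Applying this to $z/\delta_N$ and $q/\delta_N$ and multiplying by $N\delta_N^2=1$ gives \eqref{osl} for $T_N$.

If \eqref{anisotropic} holds on each of $n$ equal pieces of the segment, with increment $(p/n,q/n)$, then it holds on the whole segment: add the inequalities and multiply by $n$. By \Hmaj{} and compactness, we may therefore assume the following for each $j$. Either $s_j$ is constant on $[b,b+p]$, or there is a set $J_j$ with $|J_j|\leq k$ such that $g_{j,e}>\gamma$ on $[b,b+p]$ for all $e\notin J_j$.

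Choose $\omega_j(1)\in U(s_j(b+p))$ realizing the first support function in \eqref{anisotropic}. In the first case, put $\omega_j(0):=\omega_j(1)$. In the second, take $\omega_j(0)\in U(s_j(b))$ from Lemma~\ref{polytope}, leaving the coordinates in $J_j$ unchanged. Interpolate linearly on $[0,1]$. Now fix $(j,e)$ and write
\[
g(t):=g_{j,e}(b+tp),\qquad\mu(t):=2\pi i\,\omega_{j,e}(t)-g(t)^2,\qquad\xi(t):=\zeta_{j,e}+tq_{j,e}.
\]
We have $|\dot\omega_{j,e}|\leq C\|p\|$, and $\dot\omega_{j,e}=0$ unless $g>\gamma$ on $[0,1]$. Hence $|\dot\mu|\leq Cg\|p\|$ a.e. Also $|\mu|\leq8$. Consider
\[
\varphi(t):=\big\langle\mu P_3\xi-27(\xi-P_2\xi),\,q_{j,e}\big\rangle.
\]
The variation of $\mu$ contributes at most $3Cg\|p\||q_{j,e}|$ to $\dot\varphi$. The variation of $\xi$ contributes at most $-g^2|q_{j,e}|^2$. Indeed, where $|\xi|<3$ this follows from $\operatorname{Re}\mu=-g^2$ and the monotonicity of $\mathrm{id}-P_2$. Where $|\xi|\geq3$, the derivative of $P_2$ has norm at most $2/3$, so the contribution is at most $(8-9)|q_{j,e}|^2\leq-g^2|q_{j,e}|^2$. Consequently,
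\[
\dot\varphi\leq3C\|p\|\,g|q_{j,e}|-g^2|q_{j,e}|^2\leq\tfrac94C^2\|p\|^2\qquad\text{a.e.}
\]
Integrating and summing over $(j,e)$ proves \eqref{anisotropic}.

(ii) The definition of $V$ shows that $|\zeta_{j,e}|$ is nonincreasing, hence at most $2$. The equation therefore reads $\dot\zeta_{j,e}=N(2\pi i\,\omega_{j,e}(t)-g_{j,e}(b)^2)\zeta_{j,e}$. In particular, $\zeta_{j,e}$ never vanishes and $\omega_{j,e}$ is measurable. We get \eqref{winding} with $W_{j,e}(t)=N\int_0^t\omega_{j,e}$. Finally, $2\pi W_{j,e}$ is the continuous argument of $\zeta_{j,e}/\zeta_{j,e}(0)$, which depends continuously on this nonvanishing path.
\end{proof}

For the rest of this section and in Section~\ref{sec-main}, $m\geq3$ is odd, $k=m-1$, and the data are those of Example~\ref{sheets}. Let $\Gamma$ be the compact set of all $(b,\zeta)\in\Sp\times\ZZ$ such that, for all $j,e$,
\[
|\zeta_{j,e}|\leq2,\qquad|\zeta_{j,e}|\geq\tfrac12\ \text{ if }b\in A_{j,e},\qquad\operatorname{Re}\prod_{e'}\zeta_{j,e'}\geq\tfrac12\ \text{ if }b\in B_j.
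\]
Define $\Phi_N(b):=(b,\zeta)$, where $\zeta_{j,1}=\exp(2\pi iNs_j(b))$ and $\zeta_{j,e}=1$ for $e\geq2$. By \eqref{ends}, $\Phi_N$ maps $\Sp$ into $\Gamma$. The next result detects the winding of $\Phi_N$ with a list of maps that does not depend on $N$.

\begin{proposition}\label{topology}
There are a finite family $\mathcal F$ of Lipschitz maps $\Gamma\to\Sp$ and a constant $c>0$ such that, for every $N\geq1$, some $f\in\mathcal F$ satisfies $|\deg(f\circ\Phi_N)|\geq cN^k$.
\end{proposition}

\begin{proof}
\textbf{Step 1 (a closed form).} Let $O\supset\Gamma$ be the open subset of $\Sp\times\ZZ$ defined by the conditions $\zeta_{j,e}\neq0$ if $b\in A_{j,e}$, and $\operatorname{Re}\prod_e\zeta_{j,e}>0$ if $b\in B_j$. Put
\[
O':=O\cap\{u\in(-5,5)^k\},\qquad O_\ee:=O'\cap\{|v-h_\ee(u)|<\varrho\}.
\]
On $O_\ee\cap\{|u_j|>2\}$, the principal argument $\Theta_j$ of $\prod_e\zeta_{j,e}$ is smooth. Choose a smooth function $\kappa$ on $\R$ equal to $0$ on $[-3,3]$ and to $1$ outside $(-4,4)$. Then $\kappa(u_j)\Theta_j$, extended by zero, is smooth on $O_\ee$. Since $\zeta_{j,e_j}\neq0$ on $O_\ee$, the forms
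\[
\beta_{j,e_j}:=\dd\arg\zeta_{j,e_j}-\frac1E\,\dd\big(\kappa(u_j)\Theta_j\big),\qquad
\Omega_\ee:=\beta_{1,e_1}\wedge\dots\wedge\beta_{k,e_k}\wedge\dd\Big[\phi\Big(\frac{2(v-h_\ee(u))}{\varrho}\Big)\Big]
\]
are smooth and closed on $O_\ee$. The form $\Omega_\ee$ vanishes where $|v-h_\ee(u)|\geq\varrho/2$, so it extends by zero to $O'$. Let $\Omega:=\sum_\ee\Omega_\ee$.

In the region $|u_j|>4$, neither $h_\ee$ nor $O_\ee$ depends on $e_j$, and on $O_\ee$ we have
\[
\sum_{e=1}^E\beta_{j,e}=\dd\Theta_j-\dd\Theta_j=0.
\]
Summing first over $e_j$, we see that $\Omega=0$ in this region. Thus $\Omega$ vanishes unless $b$ lies in the compact set $Y\cap\{u\in[-4,4]^k\}$. It therefore extends by zero to a smooth closed $m$-form on $O$.

\noindent\textbf{Step 2 (its integral).} Along $\Phi_N$ we have $\kappa(u_j)\Theta_j=0$, by \eqref{ends}. Hence $\Phi_N^*\beta_{j,1}=2\pi N\phi'(u_j)\,\dd u_j$, while $\Phi_N^*\beta_{j,e}=0$ for $e\geq2$. Only $\ee=(1,\dots,1)$ contributes to $\Phi_N^*\Omega$. Integrating first in $v$ and then in $u$, we obtain
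\[
\Big|\int_\Sp\Phi_N^*\Omega\Big|=(2\pi N)^k.
\]

\noindent\textbf{Step 3 (maps to the sphere).} Choose a compact smooth manifold with boundary $M\subset O$ that is a neighborhood of $\Gamma$. By Theorem~\ref{serre}, $[\Omega]=\sum_f\lambda_f\,f^*\iota$ in $H^m(M;\R)$, where $\lambda_f\in\R$ and $f$ runs over a finite family of smooth maps $M\to\Sp$. Therefore
\[
(2\pi N)^k=\Big|\sum_f\lambda_f\deg(f\circ\Phi_N)\Big|.
\]
The restrictions of these maps to $\Gamma$ form the required family.
\end{proof}

We now combine the two propositions. Let
\[
\HH:=\R^{m+1}\times\ZZ\times\R^{m+1},\qquad\dim\HH=2(m+1)+2k(2k+1)=4m^2-4m+4.
\]
Write $x=(b,z,w)$ and $\Pi(x):=b/\|b\|$. Fix $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)^E\leq3/2$, and put
\[
Q_N:=\{(b,z,w)\colon\dist(b,\Sp)\leq\varepsilon,\ \|z\|\leq\varepsilon\delta_N,\ \|w\|\leq\varepsilon\delta_N\}.
\]

\begin{proposition}\label{round}
There are an integer $N_0\geq4$, a constant $\theta\in(0,1]$ and, for each integer $N\geq N_0$, a map $G_N\colon[0,5]\times\HH\tto\HH$ with the following properties.
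\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Each $G_N(t,\cdot)$ is $0$-OSL, $\|G_N\|\leq CN$, and $G_N$ is $CN$-Lipschitz on $[l,l+1)\times\HH$ for $l=0,\dots,4$.
\item Every solution of $\dot x\in G_N(t,x)$ with $x(0)\in Q_N$ satisfies $\|x\|_\infty<2$ and $x(5)\in\theta\delta_NQ_{N+1}$.
\item If $(x_a)_{a\in\Sp}$ is a family of such solutions, continuous in the uniform norm, then
\[
\big|\deg\big(a\mapsto\Pi(x_a(5))\big)\big|\geq cN^k\,\big|\deg\big(a\mapsto\Pi(x_a(0))\big)\big|.
\]
\item The solution map has a $C\sqrt N$-Lipschitz selection on $Q_N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\delta=\delta_N$, and take $f\in\mathcal F$ from Proposition~\ref{topology}. The map $(b,\zeta)\mapsto f(b/\|b\|,\zeta)$ is defined when $1/2\leq\|b\|\leq3/2$ and $(b/\|b\|,\zeta)\in\Gamma$. Extend it to a Lipschitz map $\bar f\colon\R^{m+1}\times\ZZ\to\B\subset\R^{m+1}$. Since $\mathcal F$ is finite, the Lipschitz constant of $\bar f$ can be bounded independently of $N$.

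\noindent\textbf{Step 1 (five phases).} Define $\widetilde G(t,x)$ by the following rules, in which the components not mentioned have velocity zero:
\[
\begin{array}{ll}
t\in[0,1): & \dot z=\delta\mathbf 1,\\[2pt]
t\in[1,2): & (\dot b,\dot z)\in T_N(b,z),\\[2pt]
t\in[2,3): & \dot w=\delta\,\bar f(b,z/\delta),\\[2pt]
t\in[3,4): & (\dot b,\dot z)=-N(b,z),\\[2pt]
t\in[4,5]: & (\dot b,\dot w)=\frac\pi2(w,-b).
\end{array}
\]
The first, fourth and fifth phases are $0$-OSL, the second is $L_1$-OSL, and the third is $C$-Lipschitz. Thus $\widetilde G(t,\cdot)$ is $L$-OSL with $L\geq0$ independent of $N$. Every phase is $CN$-Lipschitz and has norm at most $C$ at the origin. We first prove (ii)--(iv) for $\widetilde G$, with $\theta=1$.

\noindent\textbf{Step 2 (the trajectories).} Let $x(0)=(b_0,z_0,w_0)\in Q_N$. The entries of $\zeta^0:=z(1)/\delta=\mathbf 1+z_0/\delta$ are within $\varepsilon$ of $1$. By \eqref{winding}, the array $\zeta:=z(2)/\delta$ has entries $\zeta^0_{j,e}\exp\xi_{j,e}$, where, with $\hat b:=b_0/\|b_0\|$,
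\begin{equation}\label{convex}
\begin{gathered}
|\zeta_{j,e}^0-1|\leq\varepsilon,\qquad\operatorname{Re}\xi_{j,e}\leq0,\qquad\operatorname{Re}\xi_{j,e}=0\ \text{ if }\hat b\in A_{j,e},\\
\sum_e\operatorname{Im}\xi_{j,e}=2\pi N\big(k+s_j(\hat b)\big).
\end{gathered}
\end{equation}
Conditions \eqref{convex} alone imply $(\hat b,\zeta)\in\Gamma$. The bounds on the moduli are clear. If $\hat b\in B_j$, then $\prod_e\exp\xi_{j,e}=1$ by \eqref{ends}, and $|\prod_e\zeta^0_{j,e}-1|\leq(1+\varepsilon)^E-1\leq1/2$. The last three phases now give
\begin{equation}\label{endpoint}
x(5)=\big(w_0+\delta f(\hat b,\zeta),\ e^{-N}\delta\zeta,\ -e^{-N}b_0\big).
\end{equation}
For $N_0$ large, this point belongs to $\delta Q_{N+1}$. During the first three phases, $\|b\|\leq3/2$ and $\|z\|+\|w\|\leq C\delta$. The last two phases do not increase the norm. Hence $\|x(t)\|\leq7/4$ for $N_0$ large, and this bound also holds for solutions defined only on an initial subinterval. This proves (ii).

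\noindent\textbf{Step 3 (the degree).} For a continuous family of solutions, $\hat b$, $\zeta^0$ and $\xi$ are continuous functions of $a$, by Proposition~\ref{twist}(ii). For fixed $\hat b$, conditions \eqref{convex} are convex in $(\zeta^0,\xi)$. They are satisfied by
\[
\zeta^0=\mathbf 1,\qquad\xi_{j,1}=2\pi iN\big(k+s_j(\hat b)\big),\qquad\xi_{j,e}=0\quad(e\geq2),
\]
and this choice gives $(\hat b,\zeta)=\Phi_N(\hat b)$. Linear interpolation of $(\zeta^0,\xi)$ therefore yields a homotopy in $\Gamma$ from $a\mapsto(\hat b,\zeta)$ to $\Phi_N\circ\hat b$. By \eqref{endpoint} and $\|w_0\|<\delta$, the map $a\mapsto\Pi(x_a(5))$ is homotopic to $a\mapsto f(\hat b,\zeta)$. Its degree is thus $\deg(f\circ\Phi_N)\deg\hat b$, which proves (iii).

\noindent\textbf{Step 4 (a selection).} In the second phase, choose $\omega_{j,e}=(k+s_j(b))/E$. Then $z_{j,e}(1+t)=z_{j,e}(1)\exp(Nt\mu_{j,e}(b))$, where $\mu_{j,e}$ is $C$-Lipschitz and has nonpositive real part. Since $|z_{j,e}(1)|\leq2\delta$, this is a Lipschitz function of the state at time $1$, with constant $1+CN\delta\leq C\sqrt N$. The flows of the other phases are $C$-Lipschitz. This proves (iv).

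\noindent\textbf{Step 5 (normalization).} The map
\[
G'(t,x):=e^{-Lt}\widetilde G(t,e^{Lt}x)-Lx
\]
is $0$-OSL in $x$, and its solutions are those of $\widetilde G$ multiplied by $e^{-Lt}$. It therefore satisfies (ii)--(iv) with $\theta=e^{-5L}$. On each set $[l,l+1)\times4\B$, it is bounded by $CN$ and is $CN$-Lipschitz. Define $G_N(t,\cdot):=G'(t,\cdot)^\sharp$ by Lemma~\ref{cutoff}, with $M=CN$. Then (i) holds. By Step~2, a solution issued from $Q_N$ cannot reach the boundary of $2\B$, so $G_N$ and $G'$ have the same solutions issued from $Q_N$. The proof is complete.
\end{proof}

\section{A H\"older Barrier for Filippov's Theorem}\label{sec-main}

We can now prove the main result by repeating the step of Proposition~\ref{round} on smaller and smaller spheres.

\begin{theorem}\label{main}
Let $m\geq3$ be odd and let $\HH$ be a Euclidean space of dimension $4m^2-4m+4$. There are a round $m$-dimensional sphere $\mathcal K\subset\HH$, a constant $C$ and a bounded map $F\colon I\times\HH\tto\HH$ with nonempty compact convex values such that every $F(t,\cdot)$ is $0$-OSL,
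\begin{equation}\label{modulus}
\Haus(F(t,x),F(t',y))\leq C|t-t'|+C\|x-y\|\log^3\Big(2+\frac1{\|x-y\|}\Big)
\end{equation}
for all $t,t'\in I$ and $x,y\in\HH$ (the last term being zero if $x=y$), and the solution map of $\dot x\in F(t,x)$ has the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\alpha>m/(2m-2)$, it has no $\alpha$-H\"older selection on $\mathcal K$.
\item It has a selection on $\mathcal K$ that is $\alpha$-H\"older for every $\alpha\in(0,1/2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For this map, \eqref{filippov} holds with $\eta\equiv0$. The solution sets and the attainable sets are therefore nonexpansive functions of the initial point. The threshold in (a) equals $3/4$ in dimension $28$ and $5/8$ in dimension $84$, and it tends to $1/2$ as $m\to\infty$.
\end{remark}

\begin{proof}
Use the notation of Proposition~\ref{round}, and identify $\Sp$ with $\mathcal K:=\Sp\times\{0\}\times\{0\}\subset Q_{N_0}$. For $n\geq0$, set
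\[
N_n:=N_0+n,\qquad D_n:=N_0N_1\cdots N_{n-1},\qquad\ell_n:=\theta^nD_n^{-1/2},\qquad t_n:=\frac n{n+1},
\]
with $D_0=1$. Then $D_n\geq n!$, $\ell_n\leq2^{-n}$ and $\ell_{n+1}=\theta\delta_{N_n}\ell_n$. The function $\tau(r):=5r-\sin(10\pi r)/(2\pi)$ is an increasing bijection of $[0,1]$ onto $[0,5]$. Its derivative vanishes exactly where $\tau$ is an integer. For $t\in[t_n,t_{n+1}]$, define
\[
\tau_n(t):=\tau\Big(\frac{t-t_n}{t_{n+1}-t_n}\Big),\qquad F(t,x):=\ell_n\,\dot\tau_n(t)\,G_{N_n}\big(\tau_n(t),x/\ell_n\big),
\]
and put $F(1,x):=\{0\}$. Every $F(t,\cdot)$ is $0$-OSL. The solutions on $[t_n,t_{n+1}]$ are exactly the functions $\ell_n\,y\circ\tau_n$, where $y$ solves $\dot y\in G_{N_n}(t,y)$ on $[0,5]$.

\medskip
\noindent\emph{Claim 1:} The map $F$ is bounded and satisfies \eqref{modulus}.

\noindent\emph{Proof of Claim 1:} We have $|\dot\tau_n|\leq C(n+1)^2$ and $|\ddot\tau_n|\leq C(n+1)^4$. By Proposition~\ref{round}(i), $\|F\|\leq C(n+1)^3\ell_n$ on $[t_n,t_{n+1}]\times\HH$, and this bound tends to zero. During each of the five phases, $F$ is $C(n+1)^5\ell_n$-Lipschitz in $t$, and $F=\{0\}$ at the ends of each phase. Hence $F$ is bounded and Lipschitz in $t$, uniformly in $x$. With $r=\|x-y\|>0$ and $t\in[t_n,t_{n+1}]$, we also have
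\[
\Haus(F(t,x),F(t,y))\leq C(n+1)^3\min\{2^{-n},r\}\leq Cr\log^3(2+1/r).
\]
This proves the claim.

\medskip
\noindent\emph{Claim 2:} Let $(x_a)_{a\in\mathcal K}$ be a continuous selection. Then $x_a(t_n)\in\ell_nQ_{N_n}$, and the map $u_n(a):=\Pi(x_a(t_n))$ satisfies $|\deg u_n|\geq c^nD_n^{\,m-1}$.

\noindent\emph{Proof of Claim 2:} For $n=0$, the map $u_0$ is the identity. The inductive step is Proposition~\ref{round}(ii)--(iii), applied to the family $\ell_n^{-1}x_a\circ\tau_n^{-1}$.

\medskip
To prove (a), let $(x_a)$ be an $\alpha$-H\"older selection with constant $H\geq1$. By Claim~2, the first component of $x_a(t_n)$ has norm at least $\ell_n/2$. Therefore
\[
\|u_n(a)-u_n(a')\|\leq4H\ell_n^{-1}\|a-a'\|^\alpha.
\]
Lemma~\ref{degree}, with $r=(\ell_n/(8H))^{1/\alpha}$, gives
\[
c^nD_n^{\,m-1}\leq C_m(8H)^{m/\alpha}\,\theta^{-nm/\alpha}\,D_n^{\,m/(2\alpha)}\qquad\text{for all }n.
\]
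Since $D_n\geq n!$ grows faster than any exponential, $m-1\leq m/(2\alpha)$. This is (a).

To prove (b), concatenate the rescaled selections of Proposition~\ref{round}(iv), and put $x_a(1):=0$. These functions are solutions on $I$, because $F$ is bounded and $\|x_a(t)\|\leq2\ell_n$ on $[t_n,t_{n+1}]$. On this interval,
\[
\|x_a(t)-x_{a'}(t)\|\leq\min\big\{4D_n^{-1/2},\ C^{n+1}D_{n+1}^{1/2}\|a-a'\|\big\}
\leq4\big(C^{n+1}N_n^{1/2}\big)^\alpha D_n^{\alpha-1/2}\,\|a-a'\|^\alpha,
\]
where we used $\min\{A,B\}\leq A^{1-\alpha}B^\alpha$. For $\alpha<1/2$, the coefficient is bounded in $n$, again because $D_n\geq n!$. This proves the theorem.
\end{proof}

\section{Applications}\label{applications}

\subsection{Autonomous Inclusions}

The barrier persists without time dependence.

\begin{corollary}\label{auto}
For every $\alpha>1/2$, there are a finite-dimensional space, a constant $L\geq0$ and a bounded autonomous $L$-OSL map $\widehat F$ on this space, with compact convex values and H\"older continuous of every order below $1$, such that the solution map of $\dot x\in\widehat F(x)$ on $[0,1]$ has no $\alpha$-H\"older selection on the closed unit ball.
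\end{corollary}

\begin{proof}
Choose an odd $m\geq3$ with $m/(2m-2)<\alpha$, and extend the map $F$ of Theorem~\ref{main} by $\{0\}$ for $t\notin I$. Estimate \eqref{modulus} remains valid, since $F(0,\cdot)=F(1,\cdot)=\{0\}$. Put $\widehat F(t,x):=\{1\}\times F(t,x)$ on $\R\times\HH$. Given $v\in F(t,x)$, choose $v'\in F(t,y)$ with $\langle x-y,v-v'\rangle\leq0$, and then $v''\in F(t',y)$ with $\|v'-v''\|\leq C|t-t'|$. Then $\langle x-y,v-v''\rangle\leq C|t-t'|\,\|x-y\|$, so $\widehat F$ is $C/2$-OSL. An $\alpha$-H\"older selection on $\{0\}\times\mathcal K$ would contradict Theorem~\ref{main}(a).
\end{proof}

\subsection{Finitely Many Initial Points}

Suppose that \eqref{filippov} holds with $\eta\equiv L\geq0$, and let $n$ initial points be given. Apply \eqref{filippov} successively along the edges of a minimal spanning tree. Every edge on the tree path from $a$ to $a'$ has length at most $\|a-a'\|$, so this gives a selection with Lipschitz constant $(n-1)e^L$. The loss cannot be reduced below the order $\sqrt n$.

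\begin{proposition}\label{finite}
There is $L\geq0$ with the following property. For every $N\geq2$, there are a Lipschitz $L$-OSL map $\R^8\tto\R^8$ with compact convex values and a set of $3N-1$ initial points on which every selection of the solution map, over the time interval $[0,1]$, has Lipschitz constant at least $\sqrt N/5$.
\end{proposition}

\begin{proof}
Take the map $T_N$ on $\R^2\times\mathbb C^3$ associated with Example~\ref{theta}, and let $L=L_1$. Divide each broken line $A_e$ into $N$ arcs of equal length, which is less than $5/N$. The initial points are $(b,\delta_N\mathbf 1)$, where $b$ runs over the $3N-1$ endpoints of these arcs.

Suppose that a selection has Lipschitz constant $K<\sqrt N/5$. Denote by $W^b_e$ the functions of \eqref{winding} for the solution issued from $(b,\delta_N\mathbf 1)$. Let $b,b'$ be consecutive points of $A_e$, and put $\Delta:=W^{b'}_e-W_e^b$. Since $g_e=0$ on $A_e$,
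\[
2|\sin\pi\Delta(t)|\leq\frac{K\|b-b'\|}{\delta_N}\leq\frac{5K}{\sqrt N}<1\qquad\text{for all }t\in[0,1].
\]
As $\Delta$ is continuous and $\Delta(0)=0$, it follows that $|\Delta(1)|<1/6$. Summing over the $3N$ arcs, with $b_\pm=(\pm2,0)$, we obtain
\[
\sum_{e=1}^3\big(W_e^{b_+}(1)-W_e^{b_-}(1)\big)<\frac N2.
\]
By \eqref{winding}, the left-hand side equals $N(s(b_+)-s(b_-))=N$, a contradiction.
\end{proof}

\section{Conclusions}\label{conclusions}

Under the OSL condition, Filippov's estimate compares trajectories two at a time, and it cannot be upgraded to a Lipschitz choice of solutions. The loss is a power: no H\"older exponent above $1/2$ holds in all finite dimensions, even for perturbations that are Lipschitz up to logarithms. For $n$ initial points, the worst-case loss in the constant lies between the orders $\sqrt n$ and $n$.

The main question left open is the converse. Theorem~\ref{main}(b) shows that our examples cannot give a threshold below $1/2$. We do not know whether every bounded continuous OSL map with compact convex values in finite dimensions yields selections of exponent $1/2$ on compact sets, or of any positive exponent. It would also be interesting to determine the best exponent in a given dimension and the exact order of the loss for $n$ initial points.

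\begin{thebibliography}{99}

\bibitem{AB} S.~Abramsky and A.~Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. \emph{New J. Phys.}, 13:113036, 2011.

\bibitem{AF} J.-P.~Aubin and H.~Frankowska. \emph{Set-Valued Analysis}. Birkh\"auser, Boston, 1990.

\bibitem{BF} R.~Baier and E.~Farkhi. Regularity of set-valued maps and their selections through set differences. Part~2: One-sided Lipschitz properties. \emph{Serdica Math. J.}, 39:391--422, 2013.

\bibitem{Cellina} A.~Cellina. On the set of solutions to Lipschitzian differential inclusions. \emph{Differential Integral Equations}, 1:495--500, 1988.

\bibitem{CFRS} R.~M.~Colombo, A.~Fryszkowski, T.~Rze\.zuchowski, and V.~Staicu. Continuous selections of solution sets of Lipschitzean differential inclusions. \emph{Funkcial. Ekvac.}, 34:321--330, 1991.

\bibitem{Donchev} T.~Donchev. Functional differential inclusion with monotone right-hand side. \emph{Nonlinear Anal.}, 16:533--542, 1991.

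\bibitem{DF} T.~Donchev and E.~Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. \emph{SIAM J. Control Optim.}, 36:780--796, 1998.

\bibitem{Filippov} A.~F.~Filippov. Classical solutions of differential equations with multi-valued right-hand side. \emph{SIAM J. Control}, 5:609--621, 1967.

\bibitem{Gromov} M.~Gromov. Homotopical effects of dilatation. \emph{J. Differential Geom.}, 13:303--310, 1978.

\bibitem{JNV} A.~Jourani, D.~Narv\'aez, and E.~Vilches. A Filippov theorem for Volterra sweeping processes with one-sided Lipschitz perturbation. arXiv:2609.14456, 2026.

\bibitem{PY} K.~Przes{\l}awski and D.~Yost. Continuity properties of selectors and Michael's theorem. \emph{Michigan Math. J.}, 36:113--134, 1989.

\bibitem{Serre} J.-P.~Serre. Groupes d'homotopie et classes de groupes ab\'eliens. \emph{Ann. of Math. (2)}, 58:258--294, 1953.

\bibitem{Vorobev} N.~N.~Vorob'ev. Consistent families of measures and their extensions. \emph{Theory Probab. Appl.}, 7:147--163, 1962.

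\end{thebibliography}

\end{document}
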